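\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\qv}{\mathrm{qv}}
\newcommand{\dist}{\operatorname{dist}}

\title{Samplets and the stability of biorthogonal wavelets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

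\begin{abstract}
Samplets and their multiwavelet limits are stable for every distribution of the
data because they are orthonormal. For biorthogonal multiresolution analyses,
stability requires uniformly bounded projectors, and the classical sufficient
criterion asks in addition for Jackson and Bernstein estimates. We prove that
local multiresolution analyses need no additional condition: they are stable if
and only if their projectors are uniformly bounded. The measure is arbitrary,
and no smoothness, vanishing moments or self-similarity are assumed. In
particular, locally supported biorthogonal wavelets form a Riesz basis as soon
as the scaling functions, the wavelets and their duals are bounded in $L^2$.
The proof cuts the given spaces along a random cluster tree and so reduces the
problem to multiwavelets with general primitives. For these, we obtain an
explicit and nearly sharp stability constant. As an application, we
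characterize the stable local duals of samplets and the weights for which
samplets and their limits remain stable.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A multiscale basis for scattered data should be local, so that transforms are
fast, and stable, so that the size of a coefficient reflects its effect on the
signal. Samplets~\cite{HM22,BM24} achieve both on arbitrary point sets by
orthonormalizing a set of primitives along a cluster tree. Giacchi, Multerer and
Quizi~\cite{GMQ26} have shown that, for a growing number of random data sites,
samplets converge to multiwavelets for the sampling measure, of the kind studied
in~\cite{A93,RSW21}. Before and after the limit, stability holds regardless of
the measure, the tree and the primitives. This robustness comes from
orthogonality, which is lost if one passes to smooth duals~\cite{DDLY00} or
measures errors with respect to a distribution other than that of the data.
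Orthogonality is also absent from the general constructions with overlapping
supports, namely stable completions~\cite{CDP96} and second generation
wavelets~\cite{S98,DGSS99}. It is natural to ask how much of the robustness
survives.

All these constructions provide two nested sequences of spaces $V_j$ and
$\wt V_j$, together with projectors $Q_j$ onto $V_j$ along $\wt V_j^\perp$.
Setting $Q_{-1}=0$, stability across levels is the norm equivalence
\begin{equation}\label{eq:equiv}
C^{-2}\|f\|^2\le\sum_{j\ge0}\|(Q_j-Q_{j-1})f\|^2\le C^2\|f\|^2 .
\end{equation}
It requires that the $Q_j$ are uniformly bounded, a condition which concerns one
level at a time. In an abstract Hilbert space this is not sufficient, as
Babenko's conditional bases show~\cite{B48}. The constant for $J$ levels may
then grow like a power of $J$, see~\cite{F22,G26} for bounds of this type.

The standard sufficient criterion is due to Dahmen~\cite{D96}, see
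also~\cite{DS99}. It requires, in addition, that both sequences satisfy Jackson
and Bernstein estimates with respect to a common notion of smoothness. For the
shifts and dilates of one compactly supported biorthogonal pair, Cohen and
Daubechies~\cite{CD92} showed that square integrability is enough. Their
argument rests on the spectrum of a fixed transfer operator. On irregular data
there is no such operator, and the smoothness of the scaling functions or of
their duals is often unknown. Stability has then been checked
numerically~\cite{BB16} or by means of sufficient conditions~\cite{Dix26}.
Results without any smoothness are known for systems of Haar type, namely for
accretive functions~\cite{CJS89} and for scalar and matrix Muckenhoupt
weights~\cite{TV97,TTV15,L17}. We are not aware of an earlier result of this
kind for general overlapping supports.

In this article, we show that the necessary condition is sufficient whenever the
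spaces are local. Our results are the following.
\begin{itemize}
\item Two local multiresolution analyses in $L^2(\mu)$ are stable if and only if
the projectors $Q_j$ are uniformly bounded (Theorem~\ref{thm:main}). The
constant depends neither on $\mu$ nor on the number of levels.

\item Locally supported biorthogonal wavelets are stable if and only if the
individual normalized basis functions have uniformly bounded duals
(Theorem~\ref{thm:wavelets}). This extends the theorem of Cohen and Daubechies
to level-dependent filters, irregular grids and arbitrary measures.

\item On an arbitrary cluster tree with $m$ primitives, $\|Q_j\|\le1/\gamma$
implies~\eqref{eq:equiv} with $C=C_m\gamma^{-2m-1}$ (Theorem~\ref{thm:tree}).
The exponent cannot be lowered below $2m$ (Proposition~\ref{prop:sharp}).

\item We characterize the stable local duals of samplets and of their limits, as
well as the changes of measure that preserve their stability
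(Corollaries~\ref{cor:duals} and~\ref{cor:weights}).
\end{itemize}

The proof uses the multiwavelet spaces of~\cite{GMQ26}, with general primitives,
as a tool. Cutting any local multiresolution analysis along a cluster tree
produces spaces of this kind. For them, we embed the biorthogonal problem into a
family of Galerkin problems which depends rationally on a parameter and is
orthogonal for some of its values. The idea of transporting an estimate along
such a parameter is borrowed from the proofs of the matrix Carleson embedding
theorem in~\cite{NPTV02,CT19}. To control the error caused by cutting, we choose
the tree at random. Random dyadic lattices go back to~\cite{NTV03}, and our use
of their independence across scales follows~\cite{H12}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:tree} treats
cluster trees, and Section~\ref{sec:local} contains the main theorem. The
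consequences for wavelets and samplets are drawn in Section~\ref{sec:appl}, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Biorthogonal decompositions}
Let $(D,\mu)$ be a $\sigma$-finite measure space and let $H=L^2(D,\mu)$, with
inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Typical choices for $\mu$
are the Lebesgue measure, a sampling law and an empirical measure. We use
complex scalars, and the real case follows by complexification. Vector-valued
functions are covered by replacing $D$ with $D\times\{1,\dots,n\}$. The level
$j$ runs through $\{0,\dots,J\}$ or through $\N_0$, and all objects with index
$-1$ are zero.

A \emph{multiresolution analysis} is a sequence $V_0\subset V_1\subset\cdots$ of
closed subspaces of $H$. Let $(V_j)$ and $(\wt V_j)$ be two of them, with
orthogonal projectors $P_j$ and $\wt P_j$. They satisfy the \emph{inf-sup
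condition} with constant $\gamma\in(0,1]$ if, for all $j$,
\begin{equation}\label{eq:infsup}
\|\wt P_jv\|\ge\gamma\|v\|\quad\text{for }v\in V_j,\qquad
\|P_j\tilde v\|\ge\gamma\|\tilde v\|\quad\text{for }\tilde v\in\wt V_j .
\end{equation}
In this case, $\wt P_j\colon V_j\to\wt V_j$ is invertible, and
$Q_j=(\wt P_j|_{V_j})^{-1}\wt P_j$ is the projector with range $V_j$ and kernel
$\wt V_j^\perp$. It satisfies $\|Q_j\|\le1/\gamma$. Conversely, such projectors
with $\|Q_j\|\le1/\gamma$ yield~\eqref{eq:infsup}, since $v=Q_j\wt P_jv$ and
$\tilde v=Q_j^*P_j\tilde v$. Thus, the inf-sup condition and the uniform
boundedness of the projectors are equivalent. By nestedness, we have
$Q_jQ_k=Q_{\min\{j,k\}}$.

The \emph{quadratic variation} of a sequence $(x_j)$ in a Hilbert space is the
norm
\[
\|(x_j)\|_{\qv}=\Big(\sum_{j\ge0}\|x_j-x_{j-1}\|^2\Big)^{1/2}.
\]

\begin{definition}
The pair $(V_j)$, $(\wt V_j)$ is \emph{stable} with constant $C$ if bounded
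projectors $Q_j$ with range $V_j$ and kernel $\wt V_j^\perp$ exist and satisfy
\[
\|(Q_jf)\|_{\qv}\le C\|f\|,\qquad\|(Q_j^*f)\|_{\qv}\le C\|f\|
\qquad\text{for all }f\in H.
\]
\end{definition}

We recall the standard consequences of this property.

\begin{lemma}\label{lem:stable}
If the pair is stable with constant $C$, then~\eqref{eq:equiv} holds on the
closure of $\bigcup_jV_j$, and $\|Q_k\|\le C^2$ for all $k$.
\end{lemma}
\begin{proof}
The differences $Q_j-Q_{j-1}$ are projectors. Hence, for $f\in V_k$,
\[
\|f\|^2=\sum_{j\le k}\big((Q_j-Q_{j-1})f,(Q_j^*-Q_{j-1}^*)f\big)
\le C\|f\|\,\|(Q_jf)\|_{\qv}.
\]
This is the lower bound in~\eqref{eq:equiv}, and it extends to the closure by
continuity. Applied to $Q_kf$ with $f\in H$, it gives
$\|Q_kf\|\le C\|(Q_jf)\|_{\qv}\le C^2\|f\|$.
\end{proof}

\subsection{Broken multiresolution analyses}\label{subsec:broken}
By a \emph{cluster tree} we mean a sequence of countable measurable partitions
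$\{D_\tau:\tau\in\Tcal_j\}$ of $D$, each of which refines the previous one.
Nothing is assumed about the shape or the measure of the cells, or about the
number of children.

\begin{definition}
A multiresolution analysis $(U_j)$ is \emph{broken of order $m$} with respect to
a cluster tree if each $U_j$ is the closed orthogonal sum of spaces
$U^\tau\subset L^2(D_\tau,\mu)$, $\tau\in\Tcal_j$, with $\dim U^\tau\le m$.
\end{definition}

The model case is $U^\tau=\Pcal_\Lambda^\tau=\{p\one_{D_\tau}:p\in\Pcal_\Lambda\}$,
where $\Pcal_\Lambda$ is spanned by the monomials with exponents in a finite set
$\Lambda$. For an empirical measure, samplets correspond to orthonormal bases of
the spaces $U_j\ominus U_{j-1}$. For the sampling law, one obtains their limits,
see~\cite[Section~4]{GMQ26}.

\subsection{Local multiresolution analyses}\label{subsec:local}
To describe overlapping supports, we fix a measurable map
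$\zeta\colon D\to\R^d$ and mesh sizes $h_j>0$ with $h_j\le\rho h_{j-1}$ for
$j\ge1$, where $\rho<1$. A bounded Borel function $\theta$ on $\R^d$ acts on $H$
by multiplication with $\theta\circ\zeta$, and we denote this operator by
$\theta$ as well. Distances in $\R^d$ refer to the maximum norm, and cubes are
half-open and axis-aligned. An operator $T$ on $H$ has \emph{reach} $h$ if
$\one_{B'}T\one_B=0$ for all Borel sets $B,B'\subset\R^d$ with $\dist(B,B')>h$.

\begin{definition}\label{def:local}
A multiresolution analysis $(V_j)$ is \emph{$(m,K)$-local}, where $m,K\ge1$, if
for every $j$
\begin{enumerate}
\item[(i)] $\dim(\one_RV_j)\le m$ for every cube $R$ of side length $h_j$,
\item[(ii)] there is a projector $I_j$ of $H$ onto $V_j$ with reach $h_j$ and
$\|I_j\|\le K$.
\end{enumerate}
\end{definition}

The $I_j$ are ordinary quasi-interpolants. They need not be related to each
other or to the $Q_j$, and the $Q_j$ need not have finite reach.

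With $\zeta$ the identity, the definition covers the usual finite element spaces
on uniformly refined meshes. The freedom in $\zeta$ and $\mu$ makes locality a
combinatorial property. For example, let $x_{j,0}<\dots<x_{j,2^j}$ be any grids
on an interval with $x_{j+1,2k}=x_{j,k}$, and choose $\zeta$ monotone with
$\zeta(x_{j,k})=k2^{-j}$. By the local dual functionals of~\cite{dB76}, the
splines of a fixed order on these grids are local for the Lebesgue measure. The
constants depend on the order only, however irregular the grids are.

\section{Stability on cluster trees}\label{sec:tree}
In this section, $(U_j)$ and $(\wt U_j)$ are broken multiresolution analyses of
order $m$ with respect to the same cluster tree. Their orthogonal projectors are
denoted by $\Pi_j$ and $\wt\Pi_j$.

\subsection{A family of Galerkin problems}

\begin{theorem}\label{thm:tree}
If $(U_j)$ and $(\wt U_j)$ satisfy the inf-sup condition with constant $\gamma$,
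then they are stable with constant $\sqrt3\cdot109^{2m}\gamma^{-2m-1}$.
\end{theorem}

We deduce the theorem from a resolvent estimate, for which no inf-sup condition
is assumed. On $H\times H$, consider the self-adjoint unitary operator
$S(f,g)=(g,f)$. Let $\bs\Pi_j$ be the orthogonal projector onto
$\bs U_j=U_j\times\wt U_j$, and define $A_j=\bs\Pi_jS|_{\bs U_j}$, that is,
\begin{equation}\label{eq:A}
A_j(u,\tilde u)=(\Pi_j\tilde u,\wt\Pi_ju).
\end{equation}
This is a self-adjoint contraction on $\bs U_j$. It is the orthogonal sum of
blocks $A^\tau$, $\tau\in\Tcal_j$, which act on the spaces
$U^\tau\times\wt U^\tau$ of dimension at most $2m$.

\begin{proposition}\label{prop:resolvent}
Let $z\in\mathbb C$, $|z|\le2$, have distance at least $\delta\in(0,1]$ from the
spectrum of every $A_j$. Then, for all $F\in H\times H$, the Galerkin solutions
$x_j(z)=(z-A_j)^{-1}\bs\Pi_jF$ satisfy
\[
\|(x_j(z))\|_{\qv}\le\sqrt3\cdot109^{2m}\delta^{-2m-1}\|F\|.
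\]
\end{proposition}
\begin{proof}
For any $s$ outside the spectra, we have $x_{j-1}(s)\in\bs U_j$ and define the
residual
\begin{equation}\label{eq:residual}
r_j(s)=(s-A_j)\big(x_j(s)-x_{j-1}(s)\big)
=\bs\Pi_j\big(F-(s-S)x_{j-1}(s)\big).
\end{equation}

First, let $s\in[2,3]$. Then $\|x\|_s^2=((s-S)x,x)$ is a Hilbert norm on
$H\times H$, and $x_j(s)$ is the orthogonal projection of $(s-S)^{-1}F$ onto
$\bs U_j$ with respect to this norm. The spaces $\bs U_j$ are nested, so the
Pythagorean theorem gives
\[
\sum_j\|x_j(s)-x_{j-1}(s)\|_s^2\le\big(F,(s-S)^{-1}F\big)\le\frac{\|F\|^2}{s-1}.
\]
Since $\|(s-S)x\|^2\le(s+1)\|x\|_s^2$, we obtain
\begin{equation}\label{eq:real}
\sum_j\|r_j(s)\|^2\le\frac{s+1}{s-1}\|F\|^2\le3\|F\|^2
\qquad\text{for }s\in[2,3].
\end{equation}

Next, we transfer this bound to $z$ cell by cell. Set $n=2m$ and let $L_k$ be
the Lagrange polynomials for the nodes $s_k=2+k/n$, $k=0,\dots,n$. From
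$|z-s_k|\le5$ and $n!\ge(n/e)^n$, we get
\begin{equation}\label{eq:lagrange}
\sum_{k=0}^n|L_k(z)|\le\sum_{k=0}^n\frac{(5n)^n}{k!\,(n-k)!}
=\frac{(10n)^n}{n!}\le(10e)^n .
\end{equation}
Let $j\ge1$ and $\tau\in\Tcal_{j-1}$. Multiplication by $\one_{D_\tau}$ commutes
with $S$, $\bs\Pi_{j-1}$ and $\bs\Pi_j$. Writing $F^\tau=\one_{D_\tau}F$, we
therefore have
\[
\one_{D_\tau}r_j(s)
=\bs\Pi_j\big(F^\tau-(s-S)(s-A^\tau)^{-1}\bs\Pi_{j-1}F^\tau\big).
\]
Let $p_\tau(s)=\det(s-A^\tau)$, with $p_\tau=1$ if the block has dimension zero.
By Cramer's rule, $p_\tau(s)\one_{D_\tau}r_j(s)$ is a vector-valued polynomial
in $s$ of degree at most $n$. Consequently,
\[
\one_{D_\tau}r_j(z)
=\sum_{k=0}^nL_k(z)\frac{p_\tau(s_k)}{p_\tau(z)}\one_{D_\tau}r_j(s_k).
\]
The roots of $p_\tau$ lie in $[-1,1]$ and have distance at least $\delta$ from
$z$, so that $|p_\tau(s_k)/p_\tau(z)|\le(4/\delta)^n$. As the cells are
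disjoint, it follows that
\[
\|r_j(z)\|\le(4/\delta)^n\sum_{k=0}^n|L_k(z)|\,\|r_j(s_k)\|.
\]
This is also true for $j=0$, because $r_0=\bs\Pi_0F$ is constant. Minkowski's
inequality, \eqref{eq:real} and~\eqref{eq:lagrange} now yield
\[
\Big(\sum_j\|r_j(z)\|^2\Big)^{1/2}\le\sqrt3\,(40e/\delta)^n\|F\|.
\]
The assertion follows from $40e<109$ and from
$\|x_j(z)-x_{j-1}(z)\|\le\|r_j(z)\|/\delta$, which holds
by~\eqref{eq:residual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By~\eqref{eq:A}, the inf-sup condition states that $\|A_jx\|\ge\gamma\|x\|$ on
$\bs U_j$. Hence, Proposition~\ref{prop:resolvent} applies with $z=0$ and
$\delta=\gamma$. Since $A_j(Q_jf,0)=(0,\wt\Pi_jf)$, the choice $F=(0,-f)$ gives
$x_j(0)=(Q_jf,0)$. This proves the bound for $(Q_jf)$. Exchanging the two
sequences gives the bound for $(Q_j^*f)$.
\end{proof}

\begin{remark}
Let $W$ be a scalar or matrix weight, and let $U_j$ and $\wt U_j$ consist of the
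piecewise constant functions multiplied by $W^{1/2}$ and $W^{-1/2}$,
respectively. Then~\eqref{eq:infsup} is the $A_2$ condition on the tree. Thus,
Theorem~\ref{thm:tree} contains the weighted $L^2$ boundedness of martingale
transforms from~\cite{TV97,TTV15,L17}, although not with the best constants.
\end{remark}

\subsection{Regularized projections}
Cutting two spaces into pieces may destroy the inf-sup condition. We therefore
need a substitute for $Q_jf$ that is defined for any pair of broken spaces.

\begin{proposition}\label{prop:reg}
Let $\varepsilon\in(0,1]$ and $f\in H$. There are $u_j\in U_j$ and
$y_j\in\wt U_j$, determined by $U_j$, $\wt U_j$, $\varepsilon$ and $f$ alone,
such that
\begin{equation}\label{eq:reg}
y_j=\wt\Pi_j(f-u_j),\qquad\|\Pi_jy_j\|\le\varepsilon\|y_j\|
\end{equation}
and
\begin{equation}\label{eq:regqv}
\|(u_j)\|_{\qv}\le C_0\|f\|,\qquad\|(y_j)\|_{\qv}\le C_0\|f\|.
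\end{equation}
The constant $C_0$ depends only on $m$ and $\varepsilon$.
\end{proposition}
\begin{proof}
Let $F=(0,f)$. For $t\in\R$, let $\Gamma_t$ be the positively oriented curve of
points at distance $\delta=1/(1+|t|)$ from $[-1,1]$. Its length is at most
$4+2\pi$, and on it we have $|z|\le2$ and $|e^{itz}|\le e$. From
\[
e^{itA_j}\bs\Pi_jF=\frac1{2\pi i}\int_{\Gamma_t}e^{itz}x_j(z)\,dz,
\]
Minkowski's inequality and Proposition~\ref{prop:resolvent}, we infer
\[
\|(e^{itA_j}\bs\Pi_jF)\|_{\qv}\le C_m(1+|t|)^{2m+1}\|f\|.
\]
Every $g\in C_c^\infty(\R)$ has the form $g(s)=\int\hat g(t)e^{its}\,dt$ with a
rapidly decreasing function $\hat g$. Integration in $t$ gives
\begin{equation}\label{eq:calculus}
\|(g(A_j)\bs\Pi_jF)\|_{\qv}\le C_{m,g}\|f\|.
\end{equation}

Fix an even function $\kappa\in C_c^\infty(\R)$ which is supported in
$[-\varepsilon,\varepsilon]$ and equals $1$ near $0$. Fix also an odd function
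$g\in C_c^\infty(\R)$ with $sg(s)+\kappa(s)=1$ on $[-1,1]$. By~\eqref{eq:A},
even functions of $A_j$ preserve the two factors of $\bs U_j$, while odd
functions exchange them. We may thus define $u_j$ and $y_j$ by
\[
(u_j,0)=g(A_j)\bs\Pi_jF,\qquad(0,y_j)=\kappa(A_j)\bs\Pi_jF .
\]
The relation between $g$ and $\kappa$ gives $\wt\Pi_ju_j+y_j=\wt\Pi_jf$.
Moreover, $(0,y_j)$ lies in the spectral subspace of $A_j$ for
$[-\varepsilon,\varepsilon]$, whence
$\|\Pi_jy_j\|=\|A_j(0,y_j)\|\le\varepsilon\|y_j\|$.
Finally,~\eqref{eq:regqv} follows from~\eqref{eq:calculus}, applied to $g$ and
to $\kappa$.
\end{proof}

\subsection{Sharpness}
The exponent in Theorem~\ref{thm:tree} has to grow with the number of
primitives. The following example is a rational version of the one
in~\cite{B48}.

\begin{proposition}\label{prop:sharp}
For all $m\ge1$ and $\gamma\in(0,1)$, there are two broken multiresolution
analyses of order $m$ on a binary tree which satisfy the inf-sup condition with
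constant $\gamma$ and are not stable with any constant smaller than
$\frac12\gamma^{-2m}$.
\end{proposition}
\begin{proof}
Let $H=\ell^2(\N_0)$, and let the cells on level $j$ be $\{0\},\dots,\{j-1\}$
and $\{n:n\ge j\}$. Put $\lambda(a)=(1-a)/(1+a)$ and, for small $t>0$,
\[
\lambda_i=\lambda(t^i),\qquad\tilde\lambda_i=\lambda(\gamma^2t^i),
\qquad i=1,\dots,m.
\]
Let $U_j$ consist of the sequences that agree for $n\ge j$ with a linear
combination of the sequences $(\lambda_i^n)_n$. Define $\wt U_j$ in the same way
by means of the $\tilde\lambda_i$.

For $a,b\in(0,1)$, the cosine of the angle between $(\lambda(a)^n)_n$ and
$(\lambda(b)^n)_n$ is $2\sqrt{ab}/(a+b)$. Hence, as $t\to0$, the Gram matrices
of the normalized generators of $U_0$ and of $\wt U_0$ tend to the identity.
Their mixed Gram matrix tends to $2\gamma/(1+\gamma^2)$ times the identity.
Since this factor exceeds $\gamma$, condition~\eqref{eq:infsup} holds for $j=0$
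if $t$ is small. It then holds for all $j$, because $U_j$ and $\wt U_j$ are the
orthogonal sums of $\ell^2(\{0,\dots,j-1\})$ and shifted copies of $U_0$ and
$\wt U_0$.

We identify sequences with their generating functions and consider
\[
\psi(\xi)=\prod_{i=1}^m\frac{\xi-\tilde\lambda_i}{1-\lambda_i\xi}.
\]
Partial fractions show that $\xi^j\psi\in U_{j+1}$, while
$\psi(\tilde\lambda_i)=0$ shows that $\xi^j\psi\perp\wt U_j$. Therefore,
$f_N=N^{-1/2}\sum_{j<N}\xi^j\psi$ satisfies
$\|(Q_jf_N)\|_{\qv}=\|\psi\|\ge|\psi(0)|$. On the other hand, Parseval's
identity and Fej\'er's theorem give $\|f_N\|\to|\psi(1)|$ as $N\to\infty$. Every
stability constant is thus at least
\[
\frac{|\psi(0)|}{|\psi(1)|}
=\prod_{i=1}^m\tilde\lambda_i\,\frac{1-\lambda_i}{1-\tilde\lambda_i},
\]
and this quantity tends to $\gamma^{-2m}$ as $t\to0$.
\end{proof}

\section{Stability of local multiresolution analyses}\label{sec:local}
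We now admit overlapping supports and state the main result.

\begin{theorem}\label{thm:main}
Let $(V_j)$ and $(\wt V_j)$ be $(m,K)$-local multiresolution analyses in
$L^2(D,\mu)$. They are stable if and only if they satisfy the inf-sup
condition~\eqref{eq:infsup} for some $\gamma>0$. In this case, the norm
equivalence~\eqref{eq:equiv} holds on the closure of $\bigcup_jV_j$, and the
stability constant depends only on $d$, $\rho$, $m$, $K$ and $\gamma$.
\end{theorem}

Two lemmas prepare the proof. The first one will show that the errors caused by
cutting are concentrated near the cuts. The second one shows that a sequence of
bounded quadratic variation cannot remain concentrated near random cuts unless
it is square summable.

\subsection{Cutting and gluing}
For a closed subspace $V\subset H$ and a partition $\Dcal$ of $\R^d$ into
congruent cubes, let $V[\Dcal]$ be the closed span of the functions $\one_Rv$
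with $R\in\Dcal$ and $v\in V$. Clearly, $V\subset V[\Dcal]$. We write
$\partial\Dcal$ for the union of the boundaries of the cubes. The next estimate
is a form of the superapproximation property from finite element
theory~\cite{NS74}.

\begin{lemma}\label{lem:glue}
Let $I$ be a projector onto $V$ with reach $h$ and $\|I\|\le K$. Let
$\theta\colon\R^d\to[0,1]$ have Lipschitz constant $\lambda$ and vanish at all
points within distance $2h$ of $\partial\Dcal$. Then
\[
\dist(\theta u,V)\le3\cdot5^dKh\lambda\,\|u\|\qquad\text{for all }u\in V[\Dcal].
\]
\end{lemma}
\begin{proof}
For $R\in\Dcal$, the assumptions give
$\theta\one_RI\one_{R^c}=\theta\one_{R^c}I\one_R=0$. Hence, for $v\in V$,
\[
\theta I\one_Rv=\theta\one_RI\one_Rv=\theta\one_RIv=\theta\one_Rv .
\]
It follows that $\theta Iu=\theta u$ for all $u\in V[\Dcal]$, and therefore
$\theta u-I(\theta u)=(\theta I-I\theta)u$.

To bound the commutator, tile $\R^d$ by the cubes $B_k=h(k+[0,1)^d)$,
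$k\in\Z^d$, with centers $c_k$. The block
$\one_{B_k}(\theta I-I\theta)\one_{B_l}$ vanishes unless $|k-l|_\infty\le2$. It
does not change if $\theta$ is replaced by $\theta-\theta(c_k)$, so its norm is
at most $K\lambda(h/2+5h/2)=3Kh\lambda$. For a fixed value of $k-l$, the blocks
have mutually orthogonal domains and mutually orthogonal ranges. Summing over
the $5^d$ values of $k-l$ proves the claim.
\end{proof}

\subsection{Random cluster trees}\label{subsec:random}
Let $\ell_0,\dots,\ell_J$ be integer powers of two with $\ell_{j-1}\ge4d\ell_j$
for $j\ge1$. Let $\omega$ be uniformly distributed on the finite set
$\ell_J\Z^d\cap[0,\ell_0)^d$. The random partitions
\[
\Dcal_j=\{\omega+\ell_j(k+[0,1)^d):k\in\Z^d\},\qquad j=0,\dots,J,
\]
are nested. We associate with them the cutoff functions
\[
\theta_j(x)=\min\Big\{1,\max\Big\{0,
\frac{16d}{\ell_j}\dist(x,\partial\Dcal_j)-1\Big\}\Big\}.
\]
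Thus, $\theta_j$ has Lipschitz constant $16d/\ell_j$. It vanishes within
distance $\ell_j/(16d)$ of $\partial\Dcal_j$ and equals $1$ at distance at least
$\ell_j/(8d)$.

\begin{lemma}\label{lem:absorb}
Let $g_0,\dots,g_J$ be random elements of $H$ such that $g_j$ depends on
$\omega$ only through $\Dcal_j$. Let $b_0,\dots,b_J\ge0$ be random variables
with $\|g_0\|\le b_0$ and
\[
\|\theta_{j-1}g_j\|\le\tfrac14\|g_{j-1}\|+b_j,\qquad j=1,\dots,J.
\]
Then $\E\sum_j\|g_j\|^2\le6\,\E\sum_jb_j^2$.
\end{lemma}
\begin{proof}
Fix $j\ge1$ and $x\in\R^d$. Conditionally on $\Dcal_j$, each coordinate
$\omega_i$ is uniformly distributed over $M=\ell_{j-1}/\ell_j$ equispaced points
of the circle $\R/\ell_{j-1}\Z$. If $\theta_{j-1}(x)<1$, then some $\omega_i$
lies in the arc of length $\ell_{j-1}/(4d)$ centered at $x_i$. This event has
conditional probability at most $d\,(1/(4d)+1/M)\le1/2$. Hence,
$\E[\theta_{j-1}(x)^2\mid\Dcal_j]\ge1/2$ for every $x$. Since $g_j$ is
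determined by $\Dcal_j$, integration with respect to $\mu$ gives
\[
\E\|g_j\|^2\le2\,\E\|\theta_{j-1}g_j\|^2
\le\tfrac14\,\E\|g_{j-1}\|^2+4\,\E b_j^2 .
\]
Summing over $j$ and adding $\E\|g_0\|^2\le\E b_0^2$, we obtain
$\frac34\E\sum_j\|g_j\|^2\le4\,\E\sum_jb_j^2$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:stable}, stability implies both the inf-sup condition
and~\eqref{eq:equiv}. Conversely, assume~\eqref{eq:infsup} and fix $f\in H$. By
symmetry, it suffices to bound $\|(Q_jf)\|_{\qv}$. We may assume that there are
finitely many levels $0,\dots,J$, as long as the bound does not depend on $J$.

\emph{Step 1: Separation of the scales.}
Let $r$ be the smallest integer with $\rho^r\le1/(8d)$. For $k\ge1$ and
$(k-1)r<j\le kr\le J$, we have
\[
Q_j-Q_{j-1}=(Q_j-Q_{j-1})(Q_{kr}-Q_{(k-1)r}).
\]
Fewer than $r$ levels follow the last multiple of $r$, and
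$\|Q_j-Q_{j-1}\|\le2/\gamma$ for all $j$. Thus,
\[
\|(Q_jf)_j\|_{\qv}^2\le4r\gamma^{-2}\big(\|(Q_{kr}f)_k\|_{\qv}^2+\|f\|^2\big).
\]
We may therefore keep only every $r$-th level and assume that
$h_j\le h_{j-1}/(8d)$ for $j\ge1$.

\emph{Step 2: Cutting.}
Set $\varepsilon=\gamma/32$ and $L=\lceil48d\,5^dK/\varepsilon\rceil$. Let
$\ell_j$ be the power of two in $[Lh_j,2Lh_j)$. Then $\ell_{j-1}\ge4d\ell_j$,
and we can use the partitions from Subsection~\ref{subsec:random}. For every
$\omega$, the spaces
\[
U_j=V_j[\Dcal_j],\qquad\wt U_j=\wt V_j[\Dcal_j]
\]
are nested. By Definition~\ref{def:local}(i), they are broken of order $(2L)^dm$
with respect to the cells $\zeta^{-1}(R)$, $R\in\Dcal_j$. Let $u_j$ and $y_j$ be
given by Proposition~\ref{prop:reg}, and put
\[
e_j=u_j-P_ju_j .
\]
All three functions depend on $\omega$ only through $\Dcal_j$, and the constant
$C_0$ in~\eqref{eq:regqv} depends only on $d$, $m$, $K$ and $\gamma$.

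By the choice of $L$, we have $\ell_j/(16d)\ge2h_j$ and
$3\cdot5^dKh_j\cdot16d/\ell_j\le\varepsilon$. Lemma~\ref{lem:glue}, applied to
$\theta_j$ and to $\theta_j^2$, therefore yields
\begin{equation}\label{eq:glue}
\dist(\theta_ju,V_i)\le\varepsilon\|u\|,\qquad
\dist(\theta_j^2u,V_i)\le2\varepsilon\|u\|
\qquad\text{for }i\ge j,\ u\in V_i[\Dcal_j].
\end{equation}
The same holds with $\wt V_i$ in place of $V_i$.

\emph{Step 3: The residuals $y_j$ are square summable.}
Let $v\in V_j$ with $\|v\|=1$. Using~\eqref{eq:glue}, the inclusion
$V_j\subset U_j$ and~\eqref{eq:reg}, we find
\[
|(\theta_jy_j,v)|=|(y_j,\theta_jv)|
\le|(y_j,P_j(\theta_jv))|+\varepsilon\|y_j\|
\le\|\Pi_jy_j\|+\varepsilon\|y_j\|\le2\varepsilon\|y_j\|.
\]
This means that $\|P_j(\theta_jy_j)\|\le2\varepsilon\|y_j\|$.
By~\eqref{eq:glue} for $\wt V_j$, the function $\tilde v=\wt P_j(\theta_jy_j)$
satisfies $\|\theta_jy_j-\tilde v\|\le\varepsilon\|y_j\|$. The inf-sup condition
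now gives $\gamma\|\tilde v\|\le\|P_j\tilde v\|\le3\varepsilon\|y_j\|$, and
hence
\[
\|\theta_jy_j\|\le(\varepsilon+3\varepsilon/\gamma)\|y_j\|\le\tfrac14\|y_j\|.
\]
Applying this on level $j-1$, we obtain
$\|\theta_{j-1}y_j\|\le\frac14\|y_{j-1}\|+\|y_j-y_{j-1}\|$ for $j\ge1$.
Lemma~\ref{lem:absorb} with $b_j=\|y_j-y_{j-1}\|$ and~\eqref{eq:regqv} show that
\begin{equation}\label{eq:ysum}
\E\sum_j\|y_j\|^2\le6C_0^2\|f\|^2 .
\end{equation}

\emph{Step 4: The errors $e_j$ are square summable.}
For $j\ge1$, consider
\[
g=u_{j-1}-P_ju_{j-1}=e_{j-1}-P_je_{j-1}.
\]
This function belongs to $V_j[\Dcal_{j-1}]$, is orthogonal to $V_j$ and
satisfies $\|g\|\le\|e_{j-1}\|$. By~\eqref{eq:glue},
\[
\|\theta_{j-1}g\|^2=(\theta_{j-1}^2g,g)
\le\dist(\theta_{j-1}^2g,V_j)\,\|g\|
\le2\varepsilon\|g\|^2\le\tfrac1{16}\|e_{j-1}\|^2 .
\]
Since $e_j=g+(\mathrm{Id}-P_j)(u_j-u_{j-1})$, we get
$\|\theta_{j-1}e_j\|\le\frac14\|e_{j-1}\|+\|u_j-u_{j-1}\|$. In addition,
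$\|e_0\|\le\|u_0\|$. Lemma~\ref{lem:absorb} with $b_j=\|u_j-u_{j-1}\|$ gives
\begin{equation}\label{eq:esum}
\E\sum_j\|e_j\|^2\le6C_0^2\|f\|^2 .
\end{equation}

\emph{Step 5: Comparison with $Q_jf$.}
We have $Q_j=Q_j\wt\Pi_j$, because $\wt U_j^\perp\subset\wt V_j^\perp$.
Moreover, $Q_j$ reproduces $u_j-e_j\in V_j$. Therefore,
\[
Q_jf-u_j=Q_j(f-u_j)+(Q_j-\mathrm{Id})u_j=Q_jy_j+(Q_j-\mathrm{Id})e_j ,
\]
so that $\|Q_jf-u_j\|\le(\|y_j\|+2\|e_j\|)/\gamma$. For every $\omega$, the
triangle inequality gives
\[
\|(Q_jf)\|_{\qv}\le\|(u_j)\|_{\qv}+2\Big(\sum_j\|Q_jf-u_j\|^2\Big)^{1/2}.
\]
The left-hand side does not depend on $\omega$. Taking the root mean square over
$\omega$ and inserting \eqref{eq:regqv}, \eqref{eq:ysum} and~\eqref{eq:esum}, we
arrive at
\[
\|(Q_jf)\|_{\qv}\le\big(1+6\sqrt6/\gamma\big)C_0\|f\|.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} cannot be obtained by verifying the criterion
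of~\cite{D96} for some hidden notion of smoothness. Jackson and Bernstein
estimates on a common scale force the elements of $V_0$ to be approximable from
$\wt V_j$ at a geometric rate. This already fails if the $\wt V_j$ are the Haar
spaces on $[0,1]$ and $V_j=b\wt V_j$ for a sufficiently rough function
$1\le b\le2$.

The dependence on $m$ cannot be removed. With $\zeta(n)=2^{-n}$ and
$h_j=2^{-j}$, the spaces from Proposition~\ref{prop:sharp} are $(m+1,1)$-local.
Hence, the stability constant grows at least exponentially in $m$ for every
fixed $\gamma<1$.
\end{remark}

\section{Applications to wavelets and samplets}\label{sec:appl}

\subsection{Second generation wavelets}
We keep $\zeta$ and $h_j$ as in Subsection~\ref{subsec:local}. A \emph{local
biorthogonal wavelet system} consists of countable families
$\Phi_j,\Psi_j,\wt\Phi_j,\wt\Psi_j\subset H$, where $\Psi_0=\Phi_0$ and
$\wt\Psi_0=\wt\Phi_0$, with the following properties.
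\begin{enumerate}
\item[(W1)] The families $\Phi_j$ and $\wt\Phi_j$ are biorthogonal. For $j\ge1$,
so are $\Phi_{j-1}\cup\Psi_j$ and $\wt\Phi_{j-1}\cup\wt\Psi_j$.
\item[(W2)] For $j\ge1$, the families $\Phi_{j-1}\cup\Psi_j$ and $\Phi_j$ have
the same linear span, and likewise for the duals.
\item[(W3)] For each $\chi\in\Phi_j\cup\Psi_j$, with dual function $\wt\chi$,
there is a cube $R_\chi$ of side length $h_j$ such that $\chi$ and $\wt\chi$
vanish outside $\zeta^{-1}(R_\chi)$. Every cube of side length $h_j$ meets
$R_\chi$ for at most $m$ functions $\chi\in\Phi_j\cup\Psi_j$.
\end{enumerate}
These are the algebraic properties which constructions with finite filters, such
as the lifting scheme, are designed to provide~\cite{CDP96,S98}. Let $V_j$ and
$\wt V_j$ be the closed spans of $\Phi_j$ and $\wt\Phi_j$, and set
\[
\Psi=\bigcup_j\Psi_j,\qquad
B=\sup_j\sup_{\chi\in\Phi_j\cup\Psi_j}\|\chi\|\,\|\wt\chi\|.
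\]

\begin{theorem}\label{thm:wavelets}
Consider a local biorthogonal wavelet system, scaled such that all primal
functions have norm one. If $B<\infty$, then $\Psi$ and all $\Phi_j$ are Riesz
bases of their closed spans, with bounds depending only on $d$, $\rho$, $m$ and
$B$. Conversely, if $\Psi$ is a Riesz basis of $H$ and the $\Phi_j$ are Riesz
bases of $V_j$ uniformly in $j$, then $B<\infty$.
\end{theorem}
\begin{proof}
Let $B<\infty$ and let $X$ be one of the families $\Phi_j$, $\Psi_j$. By (W3)
and the Cauchy--Schwarz inequality,
\[
\Big\|\sum_{\chi\in X}c_\chi\chi\Big\|^2\le m\sum_{\chi\in X}|c_\chi|^2,
\qquad
\sum_{\chi\in X}|(f,\wt\chi)|^2\le mB^2\|f\|^2 .
\]
By biorthogonality, $X$ is a Riesz basis of its closed span with bounds
$1/(mB^2)$ and $m$. Moreover, $Q_jf=\sum_{\chi\in\Phi_j}(f,\wt\chi)\chi$ defines
a projector with range $V_j$, kernel $\wt V_j^\perp$, reach $h_j$ and norm at
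most $mB$. Using $Q_j$ and $Q_j^*$ in Definition~\ref{def:local}(ii), we see
that both multiresolution analyses are $(m,mB)$-local. Thus,
Theorem~\ref{thm:main} applies with $\gamma=1/(mB)$.

Let $f$ be a finite linear combination of elements of $\Psi$. Since
$\Psi_j\subset V_j\cap\wt V_{j-1}^\perp$, the function $(Q_j-Q_{j-1})f$ is the
part of $f$ that belongs to $\Psi_j$. Hence,~\eqref{eq:equiv} and the uniform
Riesz bounds of the $\Psi_j$ give Riesz bounds for $\Psi$.

For the converse, note that $\bigcup_j\wt\Psi_j$ is biorthogonal to $\Psi$ by
(W1) and (W2). It is therefore the dual Riesz basis, which is bounded. Next, let
$\chi\in\Phi_j$, let $f$ be as above, and let $f_j$ be its part on the levels up
to $j$. Then $(f,\wt\chi)=(f_j,\wt\chi)$ is a coefficient of $f_j$ with respect
to $\Phi_j$. The assumed Riesz bounds give
$|(f,\wt\chi)|\le C\|f_j\|\le C'\|f\|$, and so $\|\wt\chi\|\le C'$ by density.
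\end{proof}

In particular, the condition number of the wavelet transform, which maps
coefficients with respect to $\Phi_J$ to coefficients with respect to
$\Psi_0\cup\dots\cup\Psi_J$, is bounded in terms of $d$, $\rho$, $m$ and $B$. On
a finite data set, $B$ can be read off the diagonals of the single-level Gram
matrices. This gives a stability test in which neither the number of data sites
nor the depth appears.

\subsection{Unconditionality in $L^p$}
Since Theorem~\ref{thm:wavelets} assumes no smoothness, it can be applied after
multiplying the system by a rough weight. Recall that the Muckenhoupt class
$A_2$ consists of the weights $w$ on $\R^d$ for which
$[w]_{A_2}=\sup_R|R|^{-2}\int_Rw\int_Rw^{-1}$ is finite, where the supremum is
taken over all cubes.

\begin{corollary}\label{cor:Lp}
Let $\mu$ be the Lebesgue measure on $D=\R^d$ and let $\zeta$ be the identity.
Assume that the primal and dual functions on level $j$ of a local biorthogonal
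wavelet system are bounded by $Mh_j^{-d/2}$, with $M$ independent of $j$. Then
$\Psi$ is an unconditional basis of its closed span in $L^p(w)$ for all
$1<p<\infty$ and all Muckenhoupt weights $w\in A_p$.
\end{corollary}
\begin{proof}
Let $w\in A_2$. Multiplying the primal functions by $w^{1/2}$ and the dual ones
by $w^{-1/2}$ preserves (W1)--(W3) and results in $B\le M^2[w]_{A_2}^{1/2}$. We
apply Theorem~\ref{thm:wavelets} to this system and to the one with primal and
dual functions exchanged. The two upper Riesz bounds show that all finite sums
\[
Tf=\sum_\psi\epsilon_\psi(f,\wt\psi)\psi,\qquad|\epsilon_\psi|\le1,
\]
are bounded on $L^2(w)$ by one nondecreasing function of $[w]_{A_2}$. By the
extrapolation theorem of Rubio de Francia~\cite{RdF84}, a family of operators
with this property is uniformly bounded on $L^p(w)$ for all $1<p<\infty$ and
$w\in A_p$. This is the assertion.
\end{proof}

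Related results are known for stationary wavelets~\cite{L94} and for orthonormal
systems on cluster trees that satisfy a Remez-type inequality~\cite{GKP23}.

\subsection{Duals of samplets and changes of measure}
We return to the setting of~\cite{GMQ26}. Let $\mu$ be any Borel probability
measure on a compact set $D\subset\R^d$, and let
$U_j=\bigoplus_{\tau\in\Tcal_j}\Pcal_\Lambda^\tau$ be the broken polynomial
spaces from Subsection~\ref{subsec:broken}, with finitely many cells per level.
Let $\{\widehat\pi_i^\tau\}_i$ be an orthonormal basis of $\Pcal_\Lambda^\tau$
in $L^2(D,\mu)$. As $\mu$ may be an empirical measure or the sampling law, the
following statements cover samplets and their limits alike.

We first consider locally supported duals, of which the moment-interpolating
functions in~\cite{DDLY00} are the prototype.

\begin{corollary}\label{cor:duals}
Let the cells on level $j$ be the intersections of $D$ with the dyadic cubes of
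side length $2^{-j}$. For each $j$, let $\varphi_i^\tau\in H$, $\tau\in\Tcal_j$,
be biorthogonal to the $\widehat\pi_i^\tau$ of the same level and vanish at
distance larger than $r2^{-j}$ from $D_\tau$. Assume that their spans $V_j$ are
nested. Then the pair $(V_j)$, $(U_j)$ is stable if and only if
$B=\sup_{\tau,i}\|\varphi_i^\tau\|<\infty$. The stability constant depends only
on $d$, $r$, $|\Lambda|$ and $B$.
\end{corollary}
\begin{proof}
The verification of the hypotheses of Theorem~\ref{thm:main} in the proof of
Theorem~\ref{thm:wavelets} used only the scaling functions and the nestedness of
their spans. It applies here with $\zeta$ the identity, $h_j=(2r+2)2^{-j}$ and a
number $m$ that depends on $d$, $r$ and $|\Lambda|$. Conversely, stability with
constant $C$ implies $\|\varphi_i^\tau\|=\|Q_j\widehat\pi_i^\tau\|\le C^2$ by
Lemma~\ref{lem:stable}.
\end{proof}

Finally, suppose that the basis is built for $\mu$, while errors are measured in
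the norm $\|f\|_w=\|w^{1/2}f\|$. Here, $w>0$ and $w,w^{-1}\in L^1(D,\mu)$, so
that the orthogonal projector $\Pi_j$ onto $U_j$ is also defined on
$L^2(D,w\mu)$. We introduce
\[
\bs G_\tau^\pm=\big[(w^{\pm1}\widehat\pi_k^\tau,\widehat\pi_i^\tau)\big]_{i,k},
\qquad
\alpha(w)=\sup_\tau\big\|(\bs G_\tau^+)^{1/2}(\bs G_\tau^-)^{1/2}\big\|_2 .
\]

\begin{corollary}\label{cor:weights}
Let the cluster tree be arbitrary. If $\alpha(w)<\infty$, then
\[
C^{-2}\|f\|_w^2\le\sum_j\|(\Pi_j-\Pi_{j-1})f\|_w^2\le C^2\|f\|_w^2
\]
with $C=\sqrt3\cdot109^{2|\Lambda|}\alpha(w)^{2|\Lambda|+1}$. The upper bound
holds for all $f\in L^2(D,w\mu)$ and the lower bound for all
$f\in\bigcup_jU_j$. Conversely, if both bounds hold with some constant $C$, then
$\alpha(w)\le C^2$.
\end{corollary}
\begin{proof}
The spaces $w^{1/2}U_j$ and $w^{-1/2}U_j$ are broken of order $|\Lambda|$, and
the associated projectors are $Q_j=w^{1/2}\Pi_jw^{-1/2}$. On the cell $D_\tau$,
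we have $Q_j=T_+T_-^*$, where
$T_\pm\bs c=w^{\pm1/2}\sum_ic_i\widehat\pi_i^\tau$. Since
$T_\pm^*T_\pm=\bs G_\tau^\pm$, the polar decomposition gives
$\sup_j\|Q_j\|=\alpha(w)$. The two bounds now follow from
Theorem~\ref{thm:tree} and Lemma~\ref{lem:stable}, applied to $w^{1/2}f$.
Conversely, the lower bound for $\Pi_kf$ and the upper bound for $f$ give
$\|\Pi_kf\|_w\le C^2\|f\|_w$, that is, $\|Q_k\|\le C^2$ for all $k$.
\end{proof}

For piecewise constants, $\alpha(w)^2$ is the Muckenhoupt constant of $w$ on the
tree.

\section{Conclusions}\label{sec:concl}
For local multiresolution analyses, stability across all levels is equivalent to
the uniform boundedness of the single-level projectors. The independence of the
measure, which samplets and their limits owe to orthogonality, therefore
persists for biorthogonal systems with overlapping supports. Smoothness and
vanishing moments remain essential for approximation and compression, but they
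are not needed for stability in $L^2$.

The criterion still has to be verified for a given construction, and the
constant in Theorem~\ref{thm:main} is far too large for numerical use. The proof
also relies on the exact locality in Definition~\ref{def:local}. We have not
settled whether exponential decay suffices, nor whether the analogous statement
holds in energy norms with rough coefficients.

\end{document}
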